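\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\T}{\mathbf{T}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\sL}{\mathbf{L}}
\newcommand{\sR}{\mathbf{R}}
\newcommand{\sU}{\mathbf{U}}
\newcommand{\sW}{\mathbf{W}}
\newcommand{\sP}{\mathbf{P}}
\newcommand{\sG}{\mathbf{G}}
\newcommand{\sM}{\mathbf{M}}
\newcommand{\Ca}{\mathbf{C_1}}
\newcommand{\Cb}{\mathbf{C_2}}
\newcommand{\Cc}{\mathbf{C_3}}
\newcommand{\Da}{\mathbf{D_1}}
\newcommand{\Dc}{\mathbf{D_3}}
\newcommand{\lft}{\mathrm{left}}
\newcommand{\rgt}{\mathrm{right}}
\newcommand{\lk}[3]{(#1,#2)^{\mathsf{#3}}}
\newcommand{\Tab}[3]{\dfrac{#1}{#2}\;{\scriptstyle #3}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Finite Calculi for Propositional Dummett Logic with Subformula Property,
Linear Depth and Binary Branching}
\author{Claude}
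\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give two tableau calculi for propositional Dummett logic that have the
subformula property, finitely many signs and finitely many rule schemes, each
with at most two conclusions. Both decide a formula of size $N$ without
backtracking, by a deduction of depth $O(N)$ with at most $2^{N/2}$ branches,
and both yield counter models with the least number of worlds. The first has
four signs and is guided by a graph check. The second has more signs and needs
only a fixed priority among its rules. We show that Fiorino's linear-depth
calculus requires $2^{\Omega(N\log N)}$ branches in the worst case. We also show
that extra signs are unavoidable: no finite set of correct rule schemes over
$\T$ and $\F$ proves every valid formula from its subformulas alone, even with
cut. One extra sign is enough if linear depth is not required.
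\end{abstract}

\section{Introduction}

This paper shows that propositional Dummett logic has tableau calculi which
combine the subformula property and linear depth with a \emph{finite} set of
at most \emph{binary} rules. Their nodes are plain sets of signed formulas, over
a set of signs that does not depend on the input.

Dummett logic~\cite{Dum} extends intuitionistic logic by the scheme
$(A\to B)\lor(B\to A)$ and is the logic of linear Kripke models. Our starting
point is Fiorino's paper~\cite{Fio}, which contains two calculi with the
subformula property and no backtracking. The calculus $\Da$ has quadratic depth
and gives counter models with at most $n+1$ worlds for $n$ variables. The
calculus $\Dc$ has linear depth. It uses the signs $\T$ and $\F$, a marker
$\overline{\T}$ and a side condition that evaluates a formula in the current
node. Like the systems of~\cite{Son,AFM,Dyc}, both rest on a \emph{multiple
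premise rule}, which treats arbitrarily many formulas at once and has one
conclusion for each. With such a rule, linear depth bounds the size of a proof
only by $2^{O(N\log N)}$, where $N$ is the size of the input.

We prove the following results.
\begin{enumerate}
\item The calculus $\Ca$ has four signs and finitely many rule schemes, with at
most two conclusions each. If the input has $s$ distinct subformulas, $m$ of them
compound, then a deduction without redundant steps has depth at most $m+s$ and
at most $2^m$ branches. A procedure guided by a graph check returns, without
backtracking, a proof or a counter model with the least number of worlds, which
is at most $n+1$ (Theorem~\ref{th:main}).
\item The calculus $\Cb$ uses 24 signs and needs no check. It is also finite and
binary, all its deductions have depth at most $11N$, and a fixed priority among
the rules is a complete strategy (Theorem~\ref{th:second}).
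\item The gain in size is real. For a set of size $5k+1$, every proof in $\Dc$
has at least $k!$ branches, while $\Ca$ has a proof with $2k+1$ branches
(Theorem~\ref{th:factorial}).
\item No finite calculus over $\T$ and $\F$ whose rules preserve realizability
is complete with the subformula property (Theorem~\ref{th:two}). Three signs
suffice, although for them we claim no linear bound on the depth
(Theorem~\ref{th:three}). The meaning of ``finite'' is fixed in
Section~\ref{sec:def}.
\end{enumerate}

The earlier ways of avoiding the multiple premise rule that we know of are of
two kinds. The first kind enriches the nodes with an unbounded structure:
hypersequents~\cite{Avr}, sequents of relations~\cite{BF}, labels~\cite{DN} or
nested sequents~\cite{KL,Lyo}. The second kind leaves the subformulas of the
input. Thus the decomposition systems of~\cite{AK,LW02} introduce new formulas
or variables and end with a test on an order graph, and the sequent calculi
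of~\cite{CLR} cut on instances of the linearity axiom. The graph methods already
decide the logic in single exponential time. Our contribution concerns the
calculi and the size of their proofs, not the complexity of the logic.

Several of our tools are borrowed. Lemma~\ref{lem:model} is a version of
Larchey-Wendling's criterion by cycles in bi-coloured graphs~\cite{LW04}.
Counter models of bounded height are treated there and in~\cite{FF}. Comparisons
between subformulas are the basic objects of~\cite{BF}; we compare only a formula
and its two immediate subformulas, so that the outcome fits into a sign. As in
the system KE~\cite{DM}, our only branching rule in $\Ca$ and $\Cb$ is an analytic
case distinction. The rules of $\Cb$ carry out the nested depth-first search
of~\cite{CVWY}. As in~\cite{Fio}, all the arguments are semantical.

\section{Basic definitions and a finite calculus with four signs}
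\label{sec:def}

Formulas are built by $\land,\lor,\to$ from \emph{atoms}, that is, propositional
variables, $\top$ and $\bot$. The other formulas are \emph{compound}. The size
$|A|$ counts the occurrences of atoms and connectives in $A$.

A \emph{model} is a finite linearly ordered Kripke model with the usual
intuitionistic forcing relation $\Vdash$. A formula is \emph{valid} if it is
forced at the root of every model, and Dummett logic is the set of valid
formulas~\cite{Dum}. In a model with $w$ worlds, let $v(A)$ be the number of
worlds forcing $A$. By persistence, $v(\bot)=0$, $v(\top)=w$, the connectives
$\land$ and $\lor$ act as minimum and maximum, and
\[
v(A\to B)=\begin{cases} w&\text{if }v(A)\le v(B),\\ v(B)&\text{otherwise.}\end{cases}
\]
The root forces $A$ iff $v(A)=w$. Every assignment of values in $\{0,\dots,w\}$
to the variables defines a model with $w$ worlds.

A world \emph{realizes} $\T A$ if it forces $A$, and $\F A$ if it does not. It
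realizes a set if it realizes all its members. A set is \emph{realizable} if some
world of some model realizes it. Deleting the earlier worlds, we may assume that
this world is the root. Thus $A$ is valid iff $\{\F A\}$ is not realizable.

An \emph{input} is a finite non-empty set of formulas signed with $\T$ or $\F$.
We write $N$ for the sum of the sizes of its members, $s$ for the number of its
distinct subformulas, $m$ for the number of the compound ones and $n$ for the
number of its variables. Note that $s\le N$ and $m<N/2$.

\paragraph{Finite calculi.}
A calculus is \emph{finite} if it has finitely many signs and finitely many rules
of the form
\[
\frac{S_1,\dots,S_t,\ H_1,\dots,H_l}{V_1\mid\dots\mid V_r}\qquad(r\ge 0),
\]
subject to the following conditions.
\begin{itemize}
\item The $H_i$ are signed formula schemes. A schematic letter ranges over all
formulas or over all variables.
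\item The \emph{contexts} $S_i$ range over finite sets of signed formulas. A
context may be restricted to given combinations of a sign and a main symbol,
where all variables count as the same symbol.
\item Each conclusion $V_j$ consists of finitely many signed schemes and of some
of the contexts. A context is either copied or has all its signs replaced by a
given sign.
\end{itemize}
There are no other side conditions. In an instance, the formulas displayed in
the premise do not belong to the contexts. The premises of the rules with $r=0$
are the \emph{inconsistent} sets. A \emph{table} (or deduction) for $S$ is a
finite tree of rule instances with root $S$. Its depth is the largest number of
steps on a branch. It is \emph{closed}, or a \emph{proof}, if all its leaves are
inconsistent.

\paragraph{The calculus $\Ca$.}
Besides $\T$ and $\F$ we use two signs $\sL$ and $\sR$ for compound formulas.
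They record that the left, respectively the right, immediate subformula has the
smaller value. Each formula signed with $\sL$ or $\sR$ has at most three
\emph{links}:
\[
\begin{array}{c|l|l}
C & \text{links of }\sL C & \text{links of }\sR C\\\hline
A\land B & (A,B),\ (A,C),\ (C,A) & (B,A),\ (B,C),\ (C,B)\\
A\lor B  & (A,B),\ (B,C),\ (C,B) & (B,A),\ (A,C),\ (C,A)\\
A\to B   & (A,B)                 & (B,A),\ (B,C),\ (C,B)
\end{array}
\]
A world realizes $\sL C$ or $\sR C$ if it forces $X\to Y$ for each of its links
$(X,Y)$. At the root this says that $v(X)\le v(Y)$. The link $(B,A)$ of
$\sR(A\to B)$ is called \emph{strict}. Links of different signed formulas are
regarded as different. We put
\[
\begin{array}{lll}
\lft(C)=\{\sL C\}, & \rgt(C)=\{\sR C\} & \text{if $C$ is a conjunction or a disjunction,}\\
\lft(C)=\{\sL C,\T C\}, & \rgt(C)=\{\sR C,\F C\} & \text{if $C$ is an implication.}
\end{array}
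\]

The rules are in Figure~\ref{fig:one}. There $H[X]$ is a signed formula in which
$X$ is \emph{visible}: its formula is $X$ or has $X$ as an immediate subformula.
A set is inconsistent if it contains $\T\bot$, or both $\T X$ and $\F X$ for some
$X$. Each rule in the figure abbreviates finitely many schemes, so $\Ca$ is
finite. Every formula in a conclusion is a subformula of a formula in the premise.

\begin{figure}[ht]
\[
\begin{array}{|c|}\hline\\[-1ex]
\Tab{S,H[C]}{S,H[C],\lft(C)\ \mid\ S,H[C],\rgt(C)}{\mathrm{decide}}
\qquad
\Tab{S,H[\top]}{S,H[\top],\T\top}{\mathrm{top}}
\\[4ex]
\Tab{S,H,\T X}{S,H,\T X,\T Y}{\mathrm{link}}
\qquad
\Tab{S,\F(A\to B)}{S_c,\F(A\to B),\T A}{\mathrm{jump}}
\\[4ex]
\text{$C$ is compound, $(X,Y)$ is a link of $H$, and $S_c$ is $S$ without its $\F$-formulas.}
\\[1ex]\hline
\end{array}
\]
\caption{The calculus $\Ca$.}\label{fig:one}
\end{figure}

An application of decide is \emph{redundant} if $\sL C$ or $\sR C$ is in the
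premise. An application of another rule is redundant if the $\T$-formula it adds
is in the premise. A table without redundant steps is \emph{regular}.

As an example, take $\{\F(p\to q),\F(q\to p)\}$ and apply decide to both
implications. The left conclusions are inconsistent. On the remaining branch,
jump applied to $\F(p\to q)$ gives $\T p$. The link $(p,q)$ of $\sR(q\to p)$ gives
$\T q$, and the link $(q,p\to q)$ of $\sR(p\to q)$ closes the branch.

\begin{proposition}\label{prop:depth}
A regular table of $\Ca$ for an input has depth at most $m+s$ and at most $2^m$
branches.
\end{proposition}
\begin{proof}
Formulas signed with $\T$, $\sL$ or $\sR$ are never erased. Hence a branch
contains at most $m$ applications of decide and at most $s$ applications of the
other rules. Only decide branches.
\end{proof}

\section{Correctness}

\begin{proposition}\label{prop:sound}
A world realizes the premise of decide, top or link iff it realizes one of the
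conclusions. If the premise of jump is realizable, so is its conclusion.
\end{proposition}
\begin{proof}
The conclusions of the first three rules include the premise. Conversely, let
the root of a model realize the premise. The cases of top and link are immediate.
For decide, let $A$ and $B$ be the left and right immediate subformulas of $C$.
If $v(A)\le v(B)$, then $v(C)$ is $v(A)$, $v(B)$ or $w$ according as the
connective is $\land$, $\lor$ or $\to$. So the root realizes $\lft(C)$. If
$v(B)<v(A)$, then $v(C)$ is $v(B)$, $v(A)$ or $v(B)$ respectively, and $v(B)<w$.
So the root realizes $\rgt(C)$.

If $\alpha$ realizes the premise of jump, some $\beta\ge\alpha$ forces $A$ and
not $B$. By persistence $\beta$ realizes $S_c$, hence the conclusion.
\end{proof}

Since no inconsistent set is realizable, we obtain:

\begin{theorem}[Correctness]\label{th:sound}
A set with a closed table in $\Ca$, regular or not, is not realizable.
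\end{theorem}

\section{Completeness}

The \emph{graph} of a set $S$ has the subformulas of $S$ as vertices and the
links of the members of $S$ as edges. Paths may have length $0$ and may repeat
vertices. An \emph{obstruction} of $S$ is a path of one of two kinds:
\begin{itemize}
\item[(a)] from some $X$ with $\T X\in S$ to $\bot$ or to some $Y$ with $\F Y\in S$;
\item[(b)] from $A$ to $B$ or to $\bot$, where $\sR(A\to B)$ and $\F(A\to B)$
belong to $S$.
\end{itemize}
Reachability and strongly connected components~\cite{Tar} find an obstruction, if
there is one, in time linear in the size of the graph.

\begin{lemma}\label{lem:close}
A set with an obstruction has a closed regular table with a single branch.
\end{lemma}
\begin{proof}
In case (a), apply link along the path and omit the redundant steps. In case (b),
let $C=A\to B$. If the path ends in $B$, extend it by the link $(B,C)$. If
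$\T A\in S$, we now have an obstruction of kind (a). Otherwise apply jump to
$\F C$. The conclusion has the same links and contains $\T A$ and $\F C$, so it
has an obstruction of kind (a).
\end{proof}

We call $S$ \emph{decided} if the following hold:
\begin{itemize}
\item $\sL C\in S$ or $\sR C\in S$ for every compound subformula $C$ of $S$;
\item $\sL C\in S$ implies $\lft(C)\subseteq S$, and $\sR C\in S$ implies
$\rgt(C)\subseteq S$;
\item $\T\top\in S$ if $\top$ is a subformula of $S$.
\end{itemize}

\begin{lemma}\label{lem:model}
Let $S$ be a decided set with $n$ variables and no obstruction. Then the graph of
$S$ determines a model with at most $n+1$ worlds whose root realizes $S$. No
model with fewer worlds has a world realizing $S$.
\end{lemma}
\begin{proof}
Let $\Theta$ be the set of vertices reachable from the formulas signed with $\T$.
Put $h(X)=\infty$ for $X\in\Theta$. For $X\notin\Theta$, let $h(X)$ be the largest
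number of strict links on a path ending in $X$. This number is finite, because a
path using a strict link twice contains an obstruction of kind (b). We have:
\begin{itemize}
\item[(i)] $h(X)\le h(Y)$ for every link $(X,Y)$;
\item[(ii)] $h(Y)<\infty$ if $\F Y\in S$, as there is no obstruction of kind (a);
\item[(iii)] $h(\bot)=0$ if $\bot$ is a vertex, as there is no obstruction ending
in $\bot$;
\item[(iv)] $h(C)=h(B)<h(A)$ if $C=A\to B$ and $\sR C\in S$.
\end{itemize}
For (iv), note that $h(C)=h(B)$ by (i), that this number is finite by (ii), and
that $(B,A)$ is strict.

Let $k$ be the largest $h(Y)$ with $\F Y\in S$, or $0$ if there is no such $Y$.
Put $w=k+1$ and $g(X)=\min(h(X),w)$. Take a model with $w$ worlds in which
$v(p)=g(p)$ for the variables of $S$. We show by induction that $v(C)=g(C)$ for
every vertex $C$.

For $\bot$ use (iii), and for $\top$ use $\T\top\in S$. If $C=A\land B$, then by
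(i) the links of $\sL C$ give $g(C)=g(A)\le g(B)$, and those of $\sR C$ give
$g(C)=g(B)\le g(A)$. In both cases $g(C)$ is the minimum. Disjunction is dual.
Let $C=A\to B$. If $\sL C\in S$, then $g(A)\le g(B)$, and $g(C)=w$ because
$\T C\in S$. If $\sR C\in S$, then $\F C\in S$, so $h(C)\le k$, and (iv) gives
$g(C)=g(B)<g(A)$. This completes the induction. By (i) and the choice of $w$, the
root realizes $S$.

The remaining claims are trivial if $k=0$. Otherwise fix a path with $k$ strict
links that ends in some $Y$ with $\F Y\in S$. In any model whose root realizes
$S$, values do not decrease along links. They increase along each strict link
$(B,A)$, since $\F(A\to B)\in S$. So $Y$ has value at least $k$, and as the root
does not force $Y$, there are at least $k+1$ worlds. In our model $v(Y)\le k$, so
all the values $0,\dots,k$ occur on the path. A value of a formula other than $0$
and $w$ is the value of one of its variables. Hence $k\le n$.
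\end{proof}

The following function is first called on an input. It uses only non-redundant
steps.

\medskip\noindent
{\sc Function Search}$(S)$\\
{\bf 1.} If $S$ has an obstruction, return the table of Lemma~\ref{lem:close}.\\
{\bf 2.} Otherwise, if decide or top applies to $S$, choose any such application
and call {\sc Search} on each conclusion. If all the calls return proofs, return
the proof of $S$ that they form. If not, return a smallest one of the models
returned.\\
{\bf 3.} Otherwise return the model of Lemma~\ref{lem:model}.\\
{\sc end function}
\medskip

No choice of a rule is ever undone, so there is no backtracking.

\begin{theorem}[Completeness]\label{th:main}
Let $S$ be an input.
\begin{itemize}
\item[(i)] If $S$ is not realizable, {\sc Search}$(S)$ returns a closed table of
$\Ca$. It contains only subformulas of $S$, has depth at most $m+s$ and has at
most $2^m$ branches.
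\item[(ii)] If $S$ is realizable, {\sc Search}$(S)$ returns a model whose root
realizes $S$. Its number of worlds is the least possible and is at most $n+1$.
\end{itemize}
\end{theorem}
\begin{proof}
The function builds a regular table, so Proposition~\ref{prop:depth} gives
termination and the bounds in (i).

A set that reaches Step~3 is decided. Indeed, it comes from the input by decide
and top alone, which gives the second condition. Since decide does not apply,
every visible compound formula is signed with $\sL$ or $\sR$, and so its
immediate subformulas are visible too. Thus all subformulas are visible, which
gives the first condition and, as top does not apply, the third.

We now argue by induction on the recursion that each call returns a proof if its
argument is not realizable, and otherwise a least model, with at most $n+1$
worlds. For Step~1 use Lemma~\ref{lem:close} and Theorem~\ref{th:sound}. For
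Step~3 use Lemma~\ref{lem:model}. In Step~2, by Proposition~\ref{prop:sound}, the
models of the premise are exactly the models of the conclusions taken together.
\end{proof}

The proofs returned use jump at most once on each branch. So a branch visits two
worlds at most, whereas a multiple premise rule enumerates whole chains of worlds.

\section{Removing the check}

{\sc Search} looks for an obstruction to choose its jump, much as the procedure
for $\Dc$ evaluates antecedents. In the calculus $\Cb$ the rules do this work
themselves. They also consume formulas, so that regularity is not needed.

We replace $\sL$ and $\sR$ by signs for single links. Each link $(X,Y)$ of $\sL C$
or $\sR C$ has three \emph{copies}: $\lk XYu$ (usable), $\lk XYn$ (new) and
$\lk XYs$ (stacked). Formally, a copy is the formula $C$ with a sign that names
$\sL$ or $\sR$, the position of the link in the table of Section~\ref{sec:def},
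and the superscript. This takes 18 signs. The other six are $\T$, $\F$, $\sU$
(unanalysed), $\sW$ (waiting), $\sP$ (pointer) and $\sG$ (greater than the
pointer). The sets $\lft^*(C)$ and $\rgt^*(C)$ are obtained from $\lft(C)$ and
$\rgt(C)$ by replacing $\sL C$ and $\sR C$ with the usable and the new copies of
their links.

\begin{figure}[ht]
\[
\begin{array}{|c|}\hline\\[-1ex]
\Tab{S,\sU C}{S,\sU A,\sU B,\sW C,\lft^*(C)\ \mid\ S,\sU A,\sU B,\sW C,\rgt^*(C)}{1}
\qquad
\Tab{S,\sU a}{S,\sW a,[\T a]}{2}
\\[4ex]
\Tab{S,\T X,\lk XYu}{S,\T X,\T Y}{3}
\qquad
\Tab{S,\sG X,\lk XYu}{S,\sG X,\sG Y}{4}
\qquad
\Tab{S,\sP X,\lk XYn,\sW Y}{S^\circ,\lk XYs,\sP Y}{5}
\\[4ex]
\Tab{S,\sP X,\lk XYn}{S^\circ,\sP X,[\sG Y]}{6}
\qquad
\Tab{S,\sP Y,\lk XYs}{S^\circ,\sP X,[\sG Y]}{7}
\qquad
\Tab{S,\sW X}{S^\circ,\sP X}{8}
\\[4ex]
\text{$A,B$ are the immediate subformulas of $C$, and $a$ is an atom.}\\
\text{$[\T a]$ is present iff $a=\top$, and $[\sG Y]$ is present iff the link is strict.}\\
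\text{$S^\circ$ is $S$ without the formulas signed with $\sP$ or $\sG$.}
\\[1ex]\hline
\end{array}
\]
\caption{The calculus $\Cb$.}\label{fig:two}
\end{figure}

The rules are in Figure~\ref{fig:two}. A set is inconsistent if it includes
$\{\T\bot\}$, $\{\sG\bot\}$, $\{\T X,\F X\}$ or $\{\sP X,\sG X\}$. Again the
calculus is finite and has the subformula property. A table for an input $S$
starts from $S$ together with $\sU X$ for each formula $X$ signed in $S$. The
\emph{priority strategy} stops at inconsistent sets. At any other set it applies
an arbitrary instance of the applicable rule with the least number, if there is
one.

\begin{theorem}\label{th:second}
Let $S$ be an input.
\begin{itemize}
\item[(i)] Every table of $\Cb$ for $S$ has depth at most $11N$ and at most
$2^{N/2}$ branches.
\item[(ii)] If some table for $S$ is closed, then $S$ is not realizable.
\item[(iii)] In a table built by the priority strategy, each branch that does not
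close determines a model with at most $n+1$ worlds whose root realizes $S$. Hence
the table is closed if $S$ is not realizable. If $S$ is realizable, one of these
models has the least possible number of worlds.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Give weight $11|X|$ to $\sU X$, weight $2$ to new copies, weight $1$ to the
other copies and to $\sW X$, and weight $0$ to everything else. Rule~1 removes
weight $11(|A|+|B|+1)$ and adds at most $11(|A|+|B|)+1+9$. The other rules also
lower the total weight, which is at most $11N$ at the root. Rule~1 is the only
branching rule. It lowers the number of connectives in $\sU$-formulas, which
starts below $N/2$ and never grows.

(ii) Fix a model whose root realizes $S$, and interpret the signs relative to a
number $\tau\ge0$. Read $\T$ and $\F$ at the root. A copy of $(X,Y)$ means
$v(X)\le v(Y)$, and it means $v(X)<v(Y)$ if the link is strict. The formula
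$\sP X$ means $v(X)=\tau$, and $\sG X$ means $v(X)>\tau$. Formulas signed with
$\sU$ or $\sW$ always hold.

No inconsistent set holds. If the premise of a rule holds for some $\tau$, then a
conclusion holds for some $\tau$. For Rules~1--4 keep $\tau$, arguing for Rule~1
as in Proposition~\ref{prop:sound}. For Rules~5--8 let $\tau$ be the value of the
formula signed with $\sP$ in the conclusion. So every table has a branch all of
whose sets hold in the fixed model, and this branch does not close.

(iii) Consider a branch that does not close. None of its sets is inconsistent,
and no rule applies to the last one. It begins with Rules~1 and~2, continues with
Rule~3, and reaches a set $S'$ to which Rules~1--3 do not apply. They never apply
again, because Rules~4--8 create no usable copy and no formula signed with $\sU$
or $\T$.

Let $S^*$ consist of the $\T$- and $\F$-formulas of $S'$ and of $\sL C$ or $\sR C$
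for each left or right conclusion of Rule~1 on the branch. Then $S^*$ is decided
and includes $S$. By Lemma~\ref{lem:model} it suffices to show that $S^*$ has no
obstruction.

Put $\Theta=\{X\mid\T X\in S'\}$. The set $S'$ contains $\sW X$ for every vertex
$X$ of the graph of $S^*$, the new copy of every link, and the usable copy of
every link with source outside $\Theta$. Since Rule~3 is exhausted, $\Theta$ is
closed under links. As $S'$ is not inconsistent, there is no obstruction of
kind~(a). In particular $\bot\notin\Theta$, and the source $B$ of a strict link
$(B,A)$ is not in $\Theta$, because it is linked to the $\F$-formula $A\to B$.

We next describe the effect of Rules~5--8. A vertex $X$ is \emph{entered} when
$\sW X$ is removed. From the first use of Rule~8 on, exactly one vertex is signed
with $\sP$, and the stacked copies form a path of distinct entered vertices that
ends in it. This follows by induction on the steps: Rule~5 extends the path by a
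vertex not entered before, Rule~7 removes its last link, and by priority Rule~8
is used only when no stacked copy is left. The vertices on this path are
\emph{active}, and the other entered vertices are \emph{finished}. A finished
vertex remains so. A link is \emph{completed} when Rule~6 or~7 removes a copy of
it. By priority we have:
\begin{itemize}
\item right after a link is completed, its source carries $\sP$ and its target
has been entered;
\item every link leaving a finished vertex has been completed;
\item at the end of the branch every link has been completed.
\end{itemize}

When a strict link $(B,A)$ is completed, the set contains $\sP B$ and $\sG A$.
Rule~4 is then applied as long as possible. Call this the \emph{test} of $(B,A)$.
Let $\Delta$ be the set of vertices reachable from $\Theta$ or from the target of
a strict link tested earlier. Then $\Delta$ is closed under links, and every
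usable copy removed before the test has its source in $\Delta$. We prove by
induction on the tests that, when a test begins,
\begin{equation}\label{eq:inv}
\bot\notin\Delta\quad\text{and every vertex of $\Delta\setminus\Theta$ is finished.}
\end{equation}
At the first test $\Delta=\Theta$. Assume~\eqref{eq:inv} at the test of $(B,A)$.
The vertex $B$ is active and is not in $\Theta$, so $B\notin\Delta$. A path from
$A$ to $B$ or to $\bot$ would therefore lie entirely outside $\Delta$. All its
usable copies would be present, and the test would produce $\sG B$ or $\sG\bot$,
hence an inconsistent set. So there is no such path.

Every active vertex has a path to $B$, so no active vertex is reachable from $A$.
Thus $A$, which has been entered, is finished. The successors of a finished vertex
have been entered. By induction along paths, every vertex reachable from $A$ is
finished. This gives~\eqref{eq:inv} at the next test.

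Every strict link $(B,A)$ is tested, and we have just seen that there is then no
path from $A$ to $B$ or $\bot$. So there is no obstruction of kind~(b).

Finally, if $S$ is realizable, apply the argument for (ii) to a least model. Its
root realizes the set $S^*$ of the branch obtained, so Lemma~\ref{lem:model} gives
a least model for that branch.
\end{proof}

\section{The cost of the multiple premise rule}

The multiple premise rule of $\Dc$ in~\cite{Fio} is
\[
\Tab{S,\Pi}{S_c,V_1\mid\dots\mid S_c,V_u}{\F\to},\qquad
\Pi=\{\F(A_1\to B_1),\dots,\F(A_u\to B_u)\}.
\]
Here $S_c$ is $S$ without its $\F$-formulas, and $V_j$ is $\Pi$ with
$\F(A_j\to B_j)$ replaced by $\T A_j,\F B_j$. The other rules of $\Dc$ decompose a
conjunction or a disjunction, or act on an implication signed with $\T$ or
$\overline\T$. In particular, $\F(A\lor B)$ is replaced by $\F A,\F B$. The
inconsistent sets are defined as for $\Ca$. The rule $\F{\to}$ and the rules for
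$\land$ and $\lor$ preserve realizability~\cite{Fio}.

For $k\ge1$ put $K_1=p_1$, $K_i=K_{i-1}\land p_i$ and
\[
E_0=q\to K_k,\qquad E_i=p_i\to q\quad(1\le i\le k),\qquad
\Sigma_k=\{\F E_0,\dots,\F E_k\}.
\]
The input $\Sigma_k$ has size $5k+1$.

\begin{theorem}\label{th:factorial}
In $\Ca$ the set $\Sigma_k$ has a proof with $2k+1$ branches and $O(k^2)$ nodes.
In $\Dc$ every proof of $\Sigma_k$, and every proof of
$\{\F(E_0\lor\dots\lor E_k)\}$, has at least $k!$ branches and contains at least
$2^k$ different sets.
\end{theorem}
\begin{proof}
In $\Ca$, apply decide to $E_0,\dots,E_k$. The $k+1$ left conclusions are
inconsistent. Then apply decide to $K_k,\dots,K_2$, continuing each time in the
left conclusion. This leaves $k$ sets. The $i$-th contains $\sL K_l$ for all
$l>i$, and $\sR K_i$ if $i>1$. Its graph has a path from $p_i$ through
$K_i,\dots,K_k$ to $q$, whose last link belongs to $\sR E_0$. This is an
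obstruction of kind~(b) for $E_i$. Now use Lemma~\ref{lem:close} and
Proposition~\ref{prop:depth}.

Consider a proof of $\Sigma_k$ in $\Dc$. No implication in it is ever signed with
$\T$ or $\overline\T$. So all its steps preserve realizability, and none of its
nodes is realizable. For $I\subseteq\{1,\dots,k\}$, an \emph{$I$-set} is
\[
\{\T p_i\mid i\in I\}\cup\{\F E_0\}\cup\{\F E_i\mid 1\le i\le k,\ i\notin I\},
\]
with or without $\F q$. The root is a $\emptyset$-set. An $I$-set is not
inconsistent, and only $\F{\to}$ applies to it.

We claim that $\Pi$ must then contain all the implications of the $I$-set. If
$\Pi$ omits $\F E_0$, then $S_c\cup\Pi$ is realized by a single world forcing all
the $p_i$ but not $q$. If $\Pi$ omits $\F E_i$, where $i\ge1$ and $i\notin I$,
then it is realized with $w=2$, $v(p_i)=0$, $v(q)=1$ and $v(p_l)=2$ for $l\ne i$.
But $S_c\cup\Pi$ is a premise of $\F{\to}$ with the same conclusions. So in both
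cases a conclusion would be realizable, and the claim follows.

Hence an $I$-set has an $(I\cup\{i\})$-set among its children for every
$i\in\{1,\dots,k\}\setminus I$. This gives both bounds. A proof of the disjunction
must begin by decomposing it into $\Sigma_k$: an earlier use of $\F{\to}$ would
omit some $\F E_i$, which the same two models exclude.
\end{proof}

Thus $\Dc$ needs $2^{\Omega(N\log N)}$ branches in the worst case, under any
strategy. On $\Sigma_k$ its proofs remain exponential even if equal nodes are
shared.

\section{The least number of signs}

Call a finite calculus over $\T$ and $\F$ \emph{correct} if each rule instance
with a realizable premise has a realizable conclusion, possibly in another model.
The rules need not have the subformula property; for example, cut is allowed.

\begin{theorem}\label{th:two}
For every correct finite calculus over $\T$ and $\F$ there is a valid formula $Z$
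such that no closed table for $\{\F Z\}$ consists of signed subformulas of $Z$.
\end{theorem}
\begin{proof}
Choose $n\ge3$ such that each rule has fewer than $n-1$ subschemes, counting all
the subformulas of the schemes in its premise and conclusions. Reading the indices
of $p$ and $c$ modulo $n$, put
\[
c_i=p_i\to p_{i+1},\qquad d_0=c_0,\qquad d_l=d_{l-1}\lor c_l\quad(0<l<n),\qquad
Z=d_{n-1}.
\]
The formula $Z$ is valid, since $v(p_i)>v(p_{i+1})$ cannot hold for all $i$. Call
a set \emph{negative} if it has no $\T$-formula. We prove the following claim.

\begin{quote}
If a rule instance consists of signed subformulas of $Z$ and has a negative
premise, then it has a conclusion that is negative or realizable.
\end{quote}

The theorem follows. Indeed, by the claim and correctness, a table of subformulas
for $\{\F Z\}$ has a leaf that is negative or realizable, and such a leaf is not
the premise of a rule without conclusions.

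Given the instance, choose $j\in\{1,\dots,n-1\}$ such that no subscheme is
instantiated to $c_j$. Let $q$ be a new variable, and let $X'$ be $X$ with $c_j$
replaced by $q\to p_{j+1}$. On the subformulas of $Z$ this map is injective and
preserves main symbols. Apply it to the values of the schematic letters and to
the contexts. By the choice of $j$, we get an instance of the same rule in which
every formula $X$ has become $X'$. Next, add $\F(\top\to\bot)$ to each context
that contains $\F c_j'$. The result is still an instance of the rule.

Its premise is realizable. Take $n+1$ worlds, $v(q)=n$ and $v(p_{j+t})=n-t$ for
$1\le t\le n$. Then the root forces no $X'$ with $X$ a subformula of $Z$. So some
world $\beta$ of some model realizes a conclusion of the new instance. Let $V$ be
the corresponding conclusion of the given instance.

We have $\T c_j\notin V$. For $c_j$ is not displayed and the contexts are
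negative, so $\T c_j$ could only come from changing the signs of a context. Then
$\beta$ would realize $\T(\top\to\bot)$.

Let $\Gamma$ be the set of subformulas $X$ of $Z$ with $\beta\Vdash X'$, except
that we leave out $c_j$ if $\beta$ forces $p_j$ and not $p_{j+1}$. Then $\Gamma$
contains the $\T$-formulas of $V$ and none of its $\F$-formulas. Moreover:
\begin{itemize}
\item[(i)] if $p_{i+1}\in\Gamma$, then $c_i\in\Gamma$;
\item[(ii)] if $p_i,c_i\in\Gamma$, then $p_{i+1}\in\Gamma$;
\item[(iii)] $d_l\in\Gamma$ iff $c_i\in\Gamma$ for some $i$ with $0\le i\le l$.
\end{itemize}
The exception ensures (ii) for $i=j$. It does not harm (iii), because when it
applies we have $p_j\in\Gamma$, hence $c_{j-1}\in\Gamma$.

Suppose that $V$ is not negative. Then $\Gamma$ is not empty, so it contains some
$c_i$ by (i) and (iii). Define a model with $n$ worlds by
\[
v(p_i)=\begin{cases} n&\text{if }p_i\in\Gamma,\\
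\min\{t\ge0\mid c_{i+t}\in\Gamma\}&\text{otherwise.}\end{cases}
\]
The minimum is less than $n$. If $c_i\in\Gamma$, then either $v(p_i)=0$ or, by
(ii), $v(p_{i+1})=n$; so the root forces $c_i$. If $c_i\notin\Gamma$, then
$v(p_{i+1})<n$ by (i), and $v(p_i)$ is $n$ or $v(p_{i+1})+1$; so the root does not
force $c_i$. By (iii), the subformulas of $Z$ forced at the root are exactly those
in $\Gamma$. Hence $V$ is realizable.
\end{proof}

If $\T$ and $\F$ are read as the two sides of a sequent, the theorem says that
Dummett logic has no ordinary sequent calculus with the subformula property and
finitely many validity-preserving rules of our form, even with cuts on
subformulas.

One more sign $\sM$ removes the obstacle. The calculus $\Cc$ has the cut rule
\[
\frac{S,H[X]}{S,H[X],\T X\ \mid\ S,H[X],\F X}.
\]
A set is inconsistent if it includes one of
\[
\begin{array}{c}
\{\T\bot\},\quad\{\F\top\},\quad\{\T A,\F A\},\quad
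\{\T(A\to B),\T A,\F B\},\quad\{\F(A\to B),\T B\},\\[.5ex]
\{\T(A\land B),\F A\},\quad\{\T(A\land B),\F B\},\quad\{\F(A\land B),\T A,\T B\},\\[.5ex]
\{\F(A\lor B),\T A\},\quad\{\F(A\lor B),\T B\},\quad\{\T(A\lor B),\F A,\F B\}.
\end{array}
\]
An implication is \emph{open} in a set if both it and its antecedent are signed
with $\F$ there. A formula is \emph{plain} if it is not an implication, or is an
implication whose antecedent is signed with $\T$. In the remaining rules these
words refer to the premise, $C=A\to B$ is open, $X$ is plain, and $S^-$ is $S$
without its $\sM$-formulas:
\[
\begin{array}{ll}
\Tab{S}{S^-,\sM A,\sM C}{\sM1}\ \ (A\text{ plain})
&\quad
\Tab{S,\sM X}{S,\sM X,\sM C\ \mid\ S,\sM A,\sM C}{\sM2}\ \ (A\text{ plain})
\\[4ex]
\Tab{S,\sM A}{S,\sM A,\sM C}{\sM3}\ \ (A\text{ open})
&\quad
\Tab{S,\sM X}{\{\T Y\mid\T Y\in S\},\{\F Y\mid \sM Y\in S\},\T X}{\sM4}
\end{array}
\]
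The words ``open'' and ``plain'' only fix a main symbol and ask for a bounded
number of further formulas in the premise. So $\Cc$ is finite. It clearly has the
subformula property.

\begin{theorem}\label{th:three}
An input has a closed table in $\Cc$ iff it is not realizable.
\end{theorem}
\begin{proof}
\emph{Correctness.} Call an implication $\alpha$-open if the world $\alpha$ forces
neither it nor its antecedent. Say that a pair of worlds $\alpha\le\gamma$
realizes a set if:
\begin{itemize}
\item $\alpha$ realizes its $\T$- and $\F$-formulas;
\item $\gamma$ forces none of its $\alpha$-open $\sM$-formulas;
\item it has at most one other $\sM$-formula, and $\gamma$ forces that formula.
\end{itemize}
In that case open formulas are $\alpha$-open and plain formulas are not. No
inconsistent set is realized, and cut preserves realizability.

Let $(\alpha,\gamma)$ realize the premise of an $\sM$-rule. For $\sM1$--$\sM3$
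choose $\delta\ge\alpha$ forcing $A$ and not $B$. Then $(\alpha,\delta)$ realizes
the conclusion of $\sM1$. In $\sM2$ all the $\sM$-formulas of $S$ are
$\alpha$-open. If $\gamma\nVdash C$, then $(\alpha,\gamma)$ realizes the left
conclusion. Otherwise $\delta<\gamma$, and $(\alpha,\delta)$ realizes the right
one. In $\sM3$ we have $\gamma\nVdash A$, so $\gamma<\delta$ and
$\gamma\nVdash C$. Finally, $(\gamma,\gamma)$ realizes the conclusion of $\sM4$.

\emph{Completeness.} Let $S$ be an input that is not realizable. We use induction
on the number of subformulas of $S$ not signed with $\T$ in $S$. Cuts do not
increase this number. So we may assume that every subformula is signed and that
$S$ is not inconsistent. List the open implications $C_i=A_i\to B_i$,
$1\le i\le u$, in order of size, and put
\[
S_j=\{\T Y\mid\T Y\in S\}\cup\{\F C_1,\dots,\F C_u,\T A_j\}.
\]

Suppose that $u=0$, or that the root of some model realizes some $S_j$. Take a
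new world forcing exactly the variables signed with $\T$ in $S$. In the first case
use it alone, and in the second put it below that root. Then it realizes $S$, by
induction on formulas. For atoms, $\land$ and $\lor$, this is because $S$ is not
inconsistent. If $\T(A\to B)\in S$, the old worlds force $A\to B$, and $S$ contains
$\F A$ or $\T B$. If $\F(A\to B)\in S$, then either the implication is open and
fails at the old root, or $S$ contains $\T A$ and $\F B$.

As $S$ is not realizable, we conclude that $u\ge1$ and that no $S_j$ is
realizable. By the induction hypothesis each $S_j$ has a closed table.

Each $A_i$ is signed with $\F$, so it is either plain or one of
$C_1,\dots,C_{i-1}$. Apply $\sM1$ to $C_1$. Then, for $i=2,\dots,u$, apply $\sM2$
or $\sM3$ to $C_i$ on every branch. After step $i$ the $\sM$-formulas on each
branch are $C_1,\dots,C_i$ and one plain $A_j$. A final application of $\sM4$
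gives $S_j$.
\end{proof}

\section{Conclusions}

The subformula property and linear depth, obtained for Dummett logic
in~\cite{Fio}, do not depend on a multiple premise rule. Two signs that compare
immediate subformulas make the calculus finite and binary. They lower the
worst-case size of proofs from $2^{\Omega(N\log N)}$ in $\Dc$ to $2^{O(N)}$, and
the same calculus gives least counter models. Among finite calculi with the
subformula property whose rules are correct for the usual meaning of $\T$ and
$\F$, the least number of signs is three.

Two questions remain. We do not know whether three signs are compatible with
linear depth in such a calculus, since $\Cc$ simulates a multiple premise rule
step by step. Nor do we know whether a finite calculus with the subformula
property can have linear depth and be complete for \emph{every} order of rule
application: $\Ca$ needs a check to choose its jump, and $\Cb$ needs a priority.

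\end{document}
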